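# Robust Diversification Return in JERO Portfolio Selection: Where Second-Order Cone Programming Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Joint Estimation and Robustness Optimization (JERO) portfolio model of Wang, Kong, Ahipasaoglu and Qi, the robust return and risk constraints are second-order cone constraints once the uncertainty radius is fixed. Those authors proposed adding a robust constraint on the diversification return. This paper determines which cones that constraint needs. Suppose that a given set of $k\ge1$ out of $n\ge3$ assets may be sold short, and treat the diversification target as a variable. For every positive radius, the constraint has an exact representation by linear matrix inequalities of order at most $\min\{k,\lfloor n/2\rfloor\}+1$. For worst-case data, this order cannot be lowered by more than one, however many inequalities and auxiliary variables are used. It cannot be lowered at all if $n\ge4k-2$, or if $n$ is odd and $k>n/2$. In particular, for $n\ge6$, a second-order cone representation exists for all data if and only if at most one asset may be shorted. For $N$ normal observations with bounded covariance condition number, unrestricted short sales and $N/n\to\gamma\in(1,\infty)$, the required order tends to infinity in probability as $n\to\infty$.

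## 1 Introduction

Two questions arise when a new investment goal is added to a robust portfolio model. The first is whether its robust form has a tractable description. The second is whether that description stays within the class of problems that made the model convenient to solve.

Wang, Kong, Ahipasaoglu and Qi [16] answered both questions positively for the risk goal in the JERO framework. They named the diversification return (DR) of Booth and Fama [5] as a goal to be treated next. We show that for DR the first answer is again positive, while the second is negative in general as soon as two assets may be shorted.

### 1.1 Conic representations in robust optimization

Robust constraints are commonly reformulated by second-order cone programming (SOCP) or by semidefinite programming [2]. SOCP corresponds to linear matrix inequalities (LMIs) of order two. A large LMI in one reformulation need not be essential, since auxiliary variables may allow it to be split into small ones.

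Fawzi [6] proved that the $3\times3$ positive semidefinite cone cannot be split in this way. Averkov [1] called the smallest possible order the *semidefinite extension degree* and computed it for semidefinite and moment cones. Saunderson [11] extended their argument to other conic lifts. These proofs rely on neighborliness, that is, on valid inequalities that are tight at prescribed sets of points. In the positive direction, Scheiderer obtained SOCP representations for closed convex semialgebraic sets in the plane [13] and for smooth hyperbolicity cones [14].

### 1.2 JERO framework

JERO was introduced by Zhu, Xie and Sim [17]. It seeks the largest likelihood region on which a decision meets its targets. Let $\hat\beta$ and $\hat C\succ0$ be the maximum likelihood estimates of the mean and covariance of $n$ asset returns from $N$ observations. In [16, 17], the region of radius $r$ and the covariance attached to a candidate mean $\beta$ are

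$$
\mathcal E(r)=\{\beta:(\beta-\hat\beta)^\top\hat C^{-1}(\beta-\hat\beta)\le d^2\},\qquad
C_\beta=\hat C+(\beta-\hat\beta)(\beta-\hat\beta)^\top,
$$

where $d:=\sqrt{e^{2r}-1}$. Write $\sigma_w^2=w^\top\hat Cw$. The JERO-MV model of [16] maximizes $r$ over portfolios $w$ satisfying the robust return and risk constraints, which reduce to

$$
d\,\sigma_w\le\hat\beta^\top w-\mu_{target},\qquad e^r\sigma_w\le\sigma_{target}.\tag{1}
$$

With side constraints, the model is solved by bisection on $r$, using one SOCP per step.

The DR of a portfolio [5, 10] and its robust version are

$$
q(w;C):=\frac12\Big(\sum_iw_iC_{ii}-w^\top Cw\Big),\qquad q_r(w):=\min_{\beta\in\mathcal E(r)}q(w;C_\beta).
$$

Our subject is the constraint $q_r(w)\ge\tau$. The S-procedure used in [16] gives an LMI of order $n+1$ for it. We know of no earlier smaller representation and no earlier lower bound.

### 1.3 Main contributions

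Suppose that $n\ge3$ and that only the first $k$ assets may be shorted. Let $s(n,k)$ be the smallest LMI order that suffices, for all data and every fixed $r>0$, to represent the constraint in the variables $(w,\tau)$.

**(i) Each shortable asset costs one order.** We prove that $s(n,k)=k+1$ for $k\ge1$ and $n\ge4k-2$ (Theorem 1). If $n\ge4k-1$, the lower bound holds even for a fixed positive target. The upper bound is explicit and uses $O(n)$ LMIs. The lower bound comes from an inequality that small LMIs impose along curves. It requires no valid inequality to be tight.

**(ii) The cost stops growing at half the number of assets.** For all $1\le k\le n$,

$$
\min\{k,\lceil n/2\rceil\}\le s(n,k)\le\min\{k,\lfloor n/2\rfloor\}+1
$$

(Theorem 2). For odd $n$ and unrestricted short sales, the order $n+1$ given by the S-procedure can therefore be halved exactly, and no further in general. The halved representation may use very many LMIs.

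**(iii) The failure of SOCP is typical.** For normal samples, order $\sqrt{2n}+1$ suffices almost surely. With unrestricted short sales, order $\sqrt{2n}-O(1)$ is necessary with positive probability. If, in addition, the true covariance has bounded condition number and $N/n\to\gamma\in(1,\infty)$, then every fixed order fails with probability tending to one (Theorem 3).

Section 2 collects background results. Section 3 derives the model, and Section 4 states the bounds. Section 5 gives two explicit examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Background on Conic Representations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\operatorname{Diag}(x)$ for the diagonal matrix with diagonal $x$. The symmetric and positive semidefinite matrices of order $c$ form the sets $\mathbb S^c$ and $\mathbb S^c_+$. Subscripts such as $x_I$ and $M_{IJ}$ select entries.

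A set $K$ is *$s$-representable* if

$$
K=\{x:\ \exists y,\ A_j(x,y)\succeq0\text{ for all }j\}
$$

for finitely many affine symmetric matrix functions $A_j$ of order at most $s$. The least such $s$ is denoted by $\operatorname{sxdeg}K$. The $A_j$ may depend on the problem data in any way. The *tangent cone* of a convex set $K$ at $z\in K$ is the closed conic hull of $K-z$.

**Proposition 1.** *The following hold.*

*(i) A set has an SOCP representation if and only if it is $2$-representable [13, Example 1.5].*

*(ii) For $s\ge2$, $s$-representability is preserved by affine images and preimages, finite intersections, Minkowski sums, conic hulls and closures [13, Lemma 1.4, Proposition 1.6, Corollary 1.9]. It therefore passes to tangent cones.*

*(iii) Both $\mathbb S^c_+$ and the cone of positive semidefinite Hankel matrices of order $c$ have semidefinite extension degree $c$ [1].*

## 3 JERO-MVD Model

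Let

$$
\mathcal P_k:=\{w:\mathbf 1^\top w=1,\ w_i\ge0\text{ for }i>k\}.
$$

We call the following problem the JERO-MVD model:

$$
\max_{r\ge0,\ w\in\mathcal P_k}\ r\qquad\text{s.t. (1) and } q_r(w)\ge\tau.\tag{2}
$$

Its feasible portfolios form a family that shrinks as $r$ grows, so bisection still applies. From now on $r>0$ is fixed. We study the convex sets

$$
\mathcal H:=\{(w,\tau):w\in\mathcal P_k,\ q_r(w)\ge\tau\},\qquad
\mathcal K_\tau:=\{w\in\mathcal P_k:q_r(w)\ge\tau\}.
$$

Thus $s(n,k)$ is the maximum of $\operatorname{sxdeg}\mathcal H$ over $\hat C\succ0$ and $r>0$. Every $\hat C\succ0$ arises from some data set when $N\ge n+1$.

### 3.1 Robust diversification constraint

Put $q(w):=q(w;\hat C)$ and

$$
P:=\hat C^{-1}-\frac{\hat C^{-1}\mathbf 1\mathbf 1^\top\hat C^{-1}}{\mathbf 1^\top\hat C^{-1}\mathbf 1},\qquad
\lambda(w,\tau):=\frac{2(q(w)-\tau)}{d^2}.\tag{3}
$$

The matrix $P$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. Conversely, every matrix $P$ with these two properties is obtained from $\hat C=(P+\mathbf 1\mathbf 1^\top)^{-1}$.

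**Proposition 2.** *Let $\mathbf 1^\top w=1$. Then $q_r(w)\ge\tau$ if and only if*

$$
\lambda(w,\tau)\ge0\quad\text{and}\quad\operatorname{Diag}(w)+\lambda(w,\tau)P\succeq0.\tag{4}
$$

For $w\ge0$, the first condition implies the second. Hence $q_r=q$ on long-only portfolios, and robustness affects DR only through short positions. Since $q$ is strictly concave, this also shows that $\mathcal H$ is never a polyhedron, so $\operatorname{sxdeg}\mathcal H\ge2$.

### 3.2 Reduction to a diagonal pencil

For $I\subseteq[n]$ and a positive semidefinite matrix $B$ indexed by $I$, define

$$
\mathcal C(B):=\{(x,\lambda):\ \lambda\ge0,\ \ x_i\ge0\ (i\in I,\ i>k),\ \ \operatorname{Diag}(x)+\lambda B\succeq0\}.
$$

Multiplying $B$ by a positive number gives a linearly isomorphic cone. Let $\bar q$ be the largest DR of a long-only portfolio. Let $\bar q_I$ be the largest DR of a long-only portfolio with $w_I=0$.

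**Proposition 3.** *Let $s\ge2$.*

*(i) If $\mathcal C(P)$ is $s$-representable, then so are $\mathcal H$ and every $\mathcal K_\tau$.*

*(ii) Let $\emptyset\ne I\subsetneq[n]$. If $\mathcal H$ is $s$-representable, or if $\mathcal K_\tau$ is $s$-representable for some $0<\tau<\bar q_I$, then so is $\mathcal C(P_{II})$.*

*(iii) Let $B\succ0$ have order $m<n$, and let $I=[m]$. There is $\hat C\succ0$ for which $P_{II}$ is a positive multiple of $B$. If $m\le n-2$, it can be chosen with $\bar q_I$ arbitrarily large.*

These cones do not depend on $r$. For this reason, our lower bounds hold however small the uncertainty set is.

## 4 LMI Order Required by JERO-MVD

We start with an upper bound for each data set. Let $c(P)$ be the largest kernel dimension of a positive semidefinite matrix of the form $P_{LL}+\operatorname{Diag}(b)$, where $L\subseteq[n]$ and $b\in\mathbb R^L$.

**Proposition 4.** *We have*

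$$
\operatorname{sxdeg}\mathcal C(P)\le1+\min\{k,\ c(P),\ n-c(P)\}.
$$

*The bound $k+1$ is achieved by linear constraints and at most $2(n-k)+1$ explicit LMIs.*

### 4.1 The case: few shortable assets

To match the bound $k+1$, we use the following necessary condition.

**Proposition 5.** *Let $K$ be $s$-representable. Let $x(t)$ be a polynomial curve that lies in $K$ for all small $t>0$. Then there is $\varepsilon_0>0$ such that*

$$
\ell(x(\varepsilon))\le4^s\sum_{i=1}^s\ell(x(2^i\varepsilon))\tag{5}
$$

*for every $0<\varepsilon<\varepsilon_0$ and every affine function $\ell$ that is nonnegative on $K$.*

The constant in (5) does not depend on the number of LMIs. Also, $\varepsilon_0$ does not depend on $\ell$, so $\ell$ may be chosen to vary with $\varepsilon$.

The proof starts from the factorization of valid inequalities in [7] and [13, Remark 2.12]. Passing to infinitesimal scales is an idea found in Scheiderer's work [13] and in that of Bodirsky, Kummer and Thom [4].

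**Theorem 1.** *Let $k\ge1$, $n\ge3$ and $n\ge4k-2$. Then $s(n,k)=k+1$, and one matrix $\hat C$ attains this value for all $r>0$. If $k\ge2$, $n\ge4k-1$ and $\tau>0$ is given, then $\hat C$ can be chosen so that $\operatorname{sxdeg}\mathcal K_\tau=k+1$ for all $r>0$.*

Decreasing $k$ only adds linear inequalities, so $s(n,k)$ is nondecreasing in $k$. For $n\ge6$, it follows that $\mathcal H$ has an SOCP representation for all data exactly when $k\le1$.

### 4.2 The case: many shortable assets

**Theorem 2.** *For $n\ge3$ and $1\le k\le n$,*

$$
\min\{k,\lceil n/2\rceil\}\le s(n,k)\le\min\{k,\lfloor n/2\rfloor\}+1.
$$

*One matrix $\hat C$ gives the lower bound for all $r>0$. In particular, $s(n,k)=(n+1)/2$ if $n$ is odd and $k>n/2$.*

*If $3\le c\le k$, $n\ge2c+1$ and $\tau>0$ is given, then some $\hat C$ has $\operatorname{sxdeg}\mathcal K_\tau\ge c$ for all $r>0$.*

**Remark 1.** The same proofs apply to the set $\{x:B+\operatorname{Diag}(x)\succeq0\}$ for any $B\in\mathbb S^n$. This set appears in minimum trace factor analysis [12] and in the dual of the max-cut relaxation. Its semidefinite extension degree is at most $\lfloor n/2\rfloor+1$, and this bound is attained for odd $n$.

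### 4.3 Sampled data

Now suppose, as in [16], that the observations are independent with distribution $\mathcal N(\beta,C)$. Assume $C\succ0$ and $N\ge n+1$. Let $c_n$ be the largest integer with $c_n(c_n+1)/2\le n$.

**Theorem 3.** *(i) Let $n\ge3$ and $1\le k\le n$. Almost surely, $\operatorname{sxdeg}\mathcal H\le\min\{k,c_n\}+1$ for all $r>0$. With positive probability, $\operatorname{sxdeg}\mathcal H\ge\min\{k,c_n\}$ for all $r>0$.*

*(ii) Let $k=n\to\infty$ and $N/n\to\gamma\in(1,\infty)$, and suppose that the condition number of $C$ stays bounded. Fix an integer $c\ge3$ and $\theta\in(0,1)$. With probability tending to one,*

$$
\operatorname{sxdeg}\mathcal H\ge\operatorname{sxdeg}\mathcal K_\tau\ge c\qquad\text{for all } r>0\text{ and all }0<\tau<\theta\bar q.
$$

**Remark 2.** Every lower bound for $\mathcal K_\tau$ comes from its tangent cone at one long-only portfolio. If that portfolio satisfies (1) strictly, adding (1) leaves the tangent cone unchanged. The bound then holds for the whole feasible set of (2) at the given radius.

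## 5 Numerical Examples

**(a) Two markets.** Both examples can be checked by hand.

**Example 1** (five assets, three shortable). Let

$$
w=(-1,-1,-1,2,2)^\top,\quad b=(1,0,-1,4,-4)^\top,\quad P=ww^\top+bb^\top-\operatorname{Diag}(w).
$$

Then $P\mathbf 1=0$, and the other eigenvalues of $P$ are $1$, $10$ and $(33\pm\sqrt{985})/2$. The covariance matrix $\hat C=(P+\mathbf 1\mathbf 1^\top)^{-1}$ has condition number below $40$.

Put $t_i=b_i/w_i$, so that $t=(-1,0,1,2,-2)$. The kernel of $P+\operatorname{Diag}(w)$ consists of the vectors with entries

$$
v_i=\frac{g(t_i)}{w_i\prod_{j\ne i}(t_i-t_j)},\qquad \deg g\le2.
$$

As in Lemma 3 of Appendix F, a tangent cone of $\mathcal H$ maps onto the positive semidefinite Hankel matrices of order three. Together with Theorem 2, this gives $\operatorname{sxdeg}\mathcal H=3$.

**Example 2** (six or seven assets, two shortable). For $\xi\in\mathbb R^5$, put

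$$
z=\tfrac12(\xi_1-\xi_3,\ \xi_2-\xi_4)^\top,\qquad e=\xi_5-\tfrac12(\xi_1+\xi_2+\xi_3+\xi_4).
$$

Define $B\succ0$ by

$$
\xi^\top B\xi=z^\top(\mathbf 1\mathbf 1^\top+10^{-5}I_2)^{-1}z+e^2+\xi_1^2+\xi_2^2-\tfrac1{50}(\xi_3^2+\xi_4^2+\xi_5^2).
$$

This is the construction of Appendix E with $k=2$ and $f(t)=128-30t^3+7t^4$. For $s=2$, the left side of (5) tends to a number above $11024$, while the right side tends to a number below $2230$. Proposition 3(iii) turns $B$ into a six-asset market in which $\mathcal H$ has no SOCP representation. With seven assets, it does the same for a fixed target.

**(b) Key observations.** Example 1 shows that the failure of SOCP needs neither many assets nor a nearly singular covariance matrix.

For a larger illustration, take $n=27$, the size of the DAX data set in [16]. The worst-case order is $k+1$ for $1\le k\le7$. It is $k$ or $k+1$ for $8\le k\le13$, and it is $14$ for $k\ge14$. For normal samples of this dimension, order $7$ suffices almost surely.

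## 6 Conclusion

The robust DR constraint can be added to JERO-MV exactly, and every bisection step remains a semidefinite program. The SOCP approach of [16] extends to all data when at most one asset may be shorted. With two or more shortable assets and $n\ge6$, it does not. Our lower bounds concern exact representations and do not exclude approximation by SOCP.

A gap of one remains in two ranges: $(n+2)/4<k\le n/2$, and $k>n/2$ with $n$ even. We also leave open how many LMIs the halved representation needs, and how fast the order grows in Theorem 3(ii).

## Appendix A  Proof of Proposition 2

Put $\delta=\beta-\hat\beta$ and $\lambda=\lambda(w,\tau)$. Then $2q(w;C_\beta)=2q(w)+g(\delta)$, where

$$
g(\delta)=\sum_iw_i\delta_i^2-(w^\top\delta)^2=\min_{a\in\mathbb R}\sum_iw_i(\delta_i-a)^2.
$$

The last equality uses only $\mathbf 1^\top w=1$.

The robust constraint says that $g(\delta)\ge-\lambda d^2$ whenever $\delta^\top\hat C^{-1}\delta\le d^2$. Taking $\delta=0$ gives $\lambda\ge0$. By homogeneity, the constraint is therefore equivalent to $\lambda\ge0$ together with $g(\delta)+\lambda\delta^\top\hat C^{-1}\delta\ge0$ for all $\delta$.

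With $\xi=\delta-a\mathbf 1$, the last condition reads

$$
\sum_iw_i\xi_i^2+\lambda(\xi+a\mathbf 1)^\top\hat C^{-1}(\xi+a\mathbf 1)\ge0\quad\text{for all }\xi,a.
$$

The minimum of the left side over $a$ is $\xi^\top(\operatorname{Diag}(w)+\lambda P)\xi$. ∎

## Appendix B  Proof of Proposition 3

We use a standard description of tangent cones.

**Lemma 1.** *Let $F$ be a polynomial symmetric matrix function on an affine space, and suppose that $K=\{z:F(z)\succeq0\}$ is convex. Let $z^0\in K$, let the columns of $V$ be a basis of $\ker F(z^0)$, and put $\Lambda(y)=V^\top F'(z^0)[y]V$. If $\Lambda(y)\succ0$ for some direction $y$, then the tangent cone at $z^0$ is $\{y:\Lambda(y)\succeq0\}$.*

*Proof.* For $z\in K$, differentiating $V^\top FV\succeq0$ along the segment from $z^0$ to $z$ gives $\Lambda(z-z^0)\succeq0$.

Conversely, let $\Lambda(y)\succ0$. For small $t>0$, the matrix $F(z^0+ty)$ is positive definite on a fixed complement of the kernel. Its Schur complement is $t\Lambda(y)+O(t^2)\succ0$, so $z^0+ty\in K$. Such directions are dense in $\{y:\Lambda(y)\succeq0\}$. ∎

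**Proof of Proposition 3.** (i) Since $P\succeq0$, condition (4) holds if and only if some $\lambda$ satisfies

$$
0\le\lambda\le\lambda(w,\tau),\qquad\operatorname{Diag}(w)+\lambda P\succeq0.
$$

The inequality $\lambda\le\lambda(w,\tau)$ is a convex quadratic constraint and is thus $2$-representable. The claim follows from Proposition 1.

(ii) On the budget hyperplane, $\mathcal H$ is defined by $F\succeq0$, where

$$
F(w,\tau)=\big(\operatorname{Diag}(w)+\lambda(w,\tau)P\big)\oplus\lambda(w,\tau)\oplus\operatorname{Diag}(w_{k+1},\dots,w_n).\tag{B.1}
$$

Take a portfolio $w^0$ that is zero on $I$ and positive elsewhere. At $(w^0,q(w^0))$ we have $\lambda=0$. In a direction $(y,\dot\tau)$ with $\mathbf 1^\top y=0$, the derivative of $\lambda$ is $\dot\lambda=2(\nabla q(w^0)^\top y-\dot\tau)/d^2$, and

$$
\Lambda(y,\dot\tau)=\big(\operatorname{Diag}(y_I)+\dot\lambda P_{II}\big)\oplus\dot\lambda\oplus\operatorname{Diag}(y_i:i\in I,\ i>k).
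$$

The map $(y,\dot\tau)\mapsto(y_I,\dot\lambda)$ is onto because $I\ne[n]$. The value $(\mathbf 1,1)$ makes $\Lambda$ positive definite. By Lemma 1, the tangent cone maps linearly onto $\mathcal C(P_{II})$. This proves the claim for $\mathcal H$.

Now let $0<\tau<\bar q_I$. On the relative interior of the face $\{w_I=0\}$ of the simplex, $q$ takes values arbitrarily close to $0$ and to $\bar q_I$. We can thus choose $w^0$ with $q(w^0)=\tau$. This point does not maximize the concave function $q$ on the face, so $q$ has a nonzero derivative along the face. Hence $y\mapsto(y_I,\dot\lambda)$ is still onto when $\dot\tau=0$, and the same argument applies to $\mathcal K_\tau$.

(iii) Let $E=[I_{n-1},\,-\mathbf 1]$ and $P_0=E^\top(B\oplus I_{n-1-m})E$. Then $P_0\succeq0$ has kernel $\mathbb R\mathbf 1$ and leading block $B$. For $a>0$, the matrix $\hat C=a(P_0+\mathbf 1\mathbf 1^\top)^{-1}$ gives $P=P_0/a$. If $n-m\ge2$, then $\bar q_I$ is positive and proportional to $a$. ∎

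## Appendix C  Proof of Proposition 4

Call $(L,b)$ a *floor* if $P_{LL}+\operatorname{Diag}(b)\succeq0$. Write $M=\operatorname{Diag}(x)+\lambda P$ and

$$
\mathcal C_{L,b}:=\{(x,\lambda):\lambda\ge0,\ x_L\ge\lambda b,\ M\succeq0\}.
$$

The next lemma is a matrix form of the classical SOCP reformulation of matrix-fractional constraints [2, 8].

**Lemma 2.** *For every floor, $\mathcal C_{L,b}$ is $(n-|L|+1)$-representable.*

*Proof.* Let $S=[n]\setminus L$. We have

$$
M_{LL}=\lambda\big(P_{LL}+\operatorname{Diag}(b)\big)+\operatorname{Diag}(x_L-\lambda b)=\sum_{j=1}^{2|L|}\theta_jv_jv_j^\top.
$$

Here the $v_j$ are fixed vectors, and each $\theta_j$ is $\lambda$ or some $x_i-\lambda b_i$. Suppose all $\theta_j\ge0$. We claim that $M\succeq0$ if and only if there are vectors $h_j$ and symmetric matrices $T_j$ with

$$
\begin{pmatrix}T_j&h_j\\h_j^\top&\theta_j\end{pmatrix}\succeq0,\qquad
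M_{SL}=\sum_jh_jv_j^\top,\qquad M_{SS}\succeq\sum_jT_j.\tag{C.1}
$$

If (C.1) holds, then every $\xi$ satisfies

$$
\xi^\top M\xi\ge\sum_j\Big[\xi_S^\top T_j\xi_S+2(h_j^\top\xi_S)(v_j^\top\xi_L)+\theta_j(v_j^\top\xi_L)^2\Big]\ge0.
$$

Conversely, if $M\succeq0$, there is a matrix $W$ with $M_{SL}=WM_{LL}$ and $M_{SS}\succeq WM_{LL}W^\top$. Take $h_j=\theta_jWv_j$ and $T_j=\theta_jWv_jv_j^\top W^\top$. ∎

**Proof of Proposition 4.** The floor $L=\{k+1,\dots,n\}$, $b=0$ gives $\mathcal C_{L,b}=\mathcal C(P)$. This proves the bound $k+1$ and the count of LMIs.

For the other two bounds, let $\Omega=\{x:P+\operatorname{Diag}(x)\succeq0\}$. Say that a finite family of floors *covers* $\Omega$ if every $x\in\Omega$ satisfies $x_L\ge b$ for some member of the family.

In that case the union of the cones $\mathcal C_{L,b}$ is $\{(x,\lambda):\lambda\ge0,\ M\succeq0\}$. Indeed, for $\lambda>0$ we apply the covering property to $x/\lambda$, and for $\lambda=0$ we have $x\ge0$. This union is a convex cone, so it equals the Minkowski sum of its members. Adding the sign constraints gives $\mathcal C(P)$.

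Put $c=c(P)$. By Lemma 2 and Proposition 1, it suffices to find one cover with all $|L|\ge c$ and another with all $|L|\ge n-c$.

*A cover with $|L|\ge c$.* Fix a floor $(I,a)$ for which $M^0=P_{II}+\operatorname{Diag}(a)$ has kernel dimension $c$. Given $x\in\Omega$, let $T=\{i\in I:x_i<a_i\}$. Then

$$
M^0_{TT}=\big(P_{TT}+\operatorname{Diag}(x_T)\big)+\operatorname{Diag}(a_T-x_T)\succ0,
$$

so $|T|\le\operatorname{rank}M^0=|I|-c$. Thus $L=I\setminus T$ has $|L|\ge c$ and $x_L\ge a_L$. The floors $(L,a_L)$ with $L\subseteq I$ and $|L|\ge c$ therefore cover $\Omega$.

*A cover with $|L|\ge n-c$.* Let $\bar\Omega$ be the closure of $\Omega$ in the compact space $\prod_i[-P_{ii},+\infty]$. Take $a\in\bar\Omega$, and let $I$ index its finite coordinates. Then $(I,a_I)$ is a floor. Hence there is $L_0\subseteq I$ with $|I\setminus L_0|\le c$ and $P_{L_0L_0}+\operatorname{Diag}(a_{L_0})\succ0$.

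Put $L=L_0\cup([n]\setminus I)$. Choose $b_i$ slightly below $a_i$ on $L_0$, and then finite but sufficiently large on $[n]\setminus I$. By the Schur complement criterion, $(L,b)$ is a floor. It has $|L|\ge n-c$, and $\{x:x_L>b\}$ is an open neighborhood of $a$. Finitely many of these neighborhoods cover $\bar\Omega$. ∎

## Appendix D  Proof of Proposition 5

We use two standard facts [3]. A semialgebraic surjection has a semialgebraic section. A nonzero semialgebraic germ at $0^+$ has the form $at^\alpha(1+o(1))$ with $a\ne0$ and $\alpha\in\mathbb Q$.

*Step 1: a bounded factorization.* Write $K$ as the projection of $S=\{(x,y):A_j(x,y)\succeq0\}$, with blocks of order at most $s$. Include the constant block $1$.

Work on the affine hull of $S$. The kernel of $A_j$ at a relative interior point of $S$ is annihilated by $A_j$ throughout this hull. Removing these kernels makes the system strictly feasible. By semidefinite duality, each affine $\ell\ge0$ on $K$ then has a representation

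$$
\ell(x)=\sum_j\langle Z_j(\ell),A_j(x,y)\rangle\quad\text{on }S,\qquad Z_j(\ell)\succeq0.\tag{D.1}
$$

Let $U_j$ be the sum of the ranges of $Z_j(\ell)$ over all $\ell$. In (D.1), we may replace $A_j$ and $Z_j(\ell)$ by their compressions $\tilde A_j$ and $\tilde Z_j(\ell)$ to $U_j$. There are finitely many functions $\ell_\nu$ such that $\sum_\nu\tilde Z_j(\ell_\nu)\succ0$ for every $j$. Consequently, $\sum_j\operatorname{tr}\tilde A_j(x,y)$ is bounded on $S$ by a constant multiple of $\sum_\nu\ell_\nu(x)$.

Choose a semialgebraic $y(t)$ with $(x(t),y(t))\in S$. Let $a(t)$ run over the columns of the matrices $\tilde A_j(x(t),y(t))^{1/2}$. These finitely many vector functions are semialgebraic and bounded near $0$. Each has at most $s$ components and is independent of $\ell$. By (D.1),

$$
\ell(x(t))=\sum_a a(t)^\top Z_a(\ell)\,a(t),\qquad Z_a(\ell)\succeq0.\tag{D.2}
$$

*Step 2: a recurrence.* Fix an $a$ whose germ at $0^+$ is nonzero. Its components span a space of germs of dimension $p\le s$. Eliminating equal leading terms gives a basis

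$$
\phi_j(t)=t^{\alpha_j}(1+o(1)),\qquad0\le\alpha_1<\dots<\alpha_p.
$$

The exponents are nonnegative because $a$ is bounded. Consider the linear system

$$
\sum_{i=1}^p\gamma_i\,\frac{\phi_j(2^i\varepsilon)}{\phi_j(\varepsilon)}=1,\qquad j=1,\dots,p.
$$

As $\varepsilon\to0$, it converges to the nonsingular Vandermonde system $\sum_i\gamma_i2^{i\alpha_j}=1$. The solution of the limiting system satisfies

$$
1-\sum_{i=1}^p\gamma_iz^i=\prod_{j=1}^p(1-2^{-\alpha_j}z),
$$

so it has $\sum_i|\gamma_i|\le2^p-1$. For all small $\varepsilon$, we therefore obtain

$$
a(\varepsilon)=\sum_{i=1}^p\gamma_i(\varepsilon)\,a(2^i\varepsilon),\qquad\sum_i\gamma_i(\varepsilon)^2\le4^s.
$$

By the Cauchy–Schwarz inequality, every $Z\succeq0$ satisfies

$$
a(\varepsilon)^\top Za(\varepsilon)\le4^s\sum_{i=1}^sa(2^i\varepsilon)^\top Za(2^i\varepsilon).
$$

Summing over $a$ in (D.2) gives (5). ∎

## Appendix E  Proof of Theorem 1

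The upper bound follows from Propositions 3(i) and 4. The case $k=1$ is then settled by $\operatorname{sxdeg}\mathcal H\ge2$.

Let $k\ge2$ and $m=4k-3$. By Proposition 3(ii) and (iii), it is enough to construct $B\succ0$ of order $m$ such that $\mathcal C(B)$ is not $k$-representable.

*Step 1: a test polynomial.* Choose a nonzero polynomial

$$
f(t)=f_0+\sum_{j=1}^kf_jt^{k+j}
$$

that vanishes at $2,4,\dots,2^k$. By Descartes' rule of signs, it has no other positive zero. For $\eta>0$, put

$$
p_\eta(t)=f(t)^2-\frac{\eta f_0^2}{k+\eta}+2\eta\sum_{j=1}^kf_j^2t^{2k+2j}.
$$

Since $f(1)\ne0$, we can fix $\eta>0$ so small that

$$
p_\eta(1)>4^k\sum_{i=1}^kp_\eta(2^i).\tag{E.1}
$$

*Step 2: the matrix.* Write $\xi=(\xi^+,\xi^-,\xi^0)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{2k-3}$. The first group corresponds to the shortable assets. Introduce coordinates $(u,z,e)$ by

$$
\xi^\pm=u\pm z,\qquad\xi^0_i=\pi_i(u)+e_i,\qquad\pi_i(u):=\sum_{j=1}^ki^ju_j.
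$$

Let $G=(\mathbf 1\mathbf 1^\top+\eta I_k)^{-1}$. Define $M_0\succeq0$ by $\xi^\top M_0\xi=z^\top Gz+\|e\|^2$.

The form $\xi^\top M_0\xi+\|\xi^+\|^2$ is positive definite. Hence, for a small $\zeta>0$,

$$
B:=M_0-\operatorname{Diag}(x^*)\succ0,\qquad x^*:=(-\mathbf 1_k,\ \zeta\mathbf 1_{m-k}).
$$

*Step 3: a curve.* Define polynomials $h_1,\dots,h_{2k-3}$ by the nonsingular system

$$
\sum_{i=1}^{2k-3}h_i(t)\,i^l=t^{2k+l},\qquad l=3,\dots,2k-1.
$$

For $j\in[k]$, put $g_j(t)=(1+2\eta)t^{2k+2j}-\sum_ih_i(t)i^{2j}$. Then $h_i=O(t^{2k+3})$ and $g_j=O(t^{2k+2})$.

Set $\tilde u_j=t^{k+j}u_j$. The sum of two distinct indices in $[k]$ lies between $3$ and $2k-1$, so comparing coefficients gives

$$
\sum_ih_i\pi_i(u)^2+\sum_jg_ju_j^2=\tilde u^\top(\mathbf 1\mathbf 1^\top+2\eta I_k)\tilde u.
$$

Define $x(t)$ by $x_j^\pm=(g_j\pm t^{k+j})/2$ and $x_i^0=h_i$. Let $M(t)=M_0+\operatorname{Diag}(x(t))$. Expanding the squares yields

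$$
\xi^\top M(t)\xi=z^\top Gz+2z^\top\tilde u+\tilde u^\top(\mathbf 1\mathbf 1^\top+2\eta I_k)\tilde u+\|e\|^2+R,\tag{E.2}
$$

where

$$
R=\sum_jg_jz_j^2+\sum_ih_i\big(2\pi_i(u)e_i+e_i^2\big).
$$

The terms before $R$ form a fixed quadratic form in $(z,\tilde u,e)$. It is positive definite, because $\mathbf 1\mathbf 1^\top+2\eta I_k-G^{-1}=\eta I_k$. For $0<t\le1$, we have $\|u\|\le t^{-2k}\|\tilde u\|$, and so

$$
|R|\le O(t^3)\big(\|z\|^2+\|\tilde u\|^2+\|e\|^2\big).
$$

Thus $M(t)\succ0$ for small $t>0$. The last $m-k$ entries of $x^*+x(t)$ are also positive for small $t$. The polynomial curve $(x^*+x(t),1)$ therefore lies in $\mathcal C(B)$ for all small $t>0$.

*Step 4: violation of (5).* Let $\xi_\varepsilon$ have coordinates $z=f_0\mathbf 1$, $e=0$ and $u_j=f_j\varepsilon^{-k-j}$. The linear function

$$
\ell_\varepsilon(x,\lambda)=\xi_\varepsilon^\top(\operatorname{Diag}(x)+\lambda B)\xi_\varepsilon
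$$

is nonnegative on $\mathcal C(B)$.

Evaluate (E.2) at $\xi_\varepsilon$ and at the parameter value $\varepsilon t$, with $t>0$ fixed. Then $\tilde u_j=f_jt^{k+j}$, and $R\to0$ as $\varepsilon\to0$. Since $\mathbf 1^\top G\mathbf 1=k/(k+\eta)$, we get

$$
\ell_\varepsilon\big(x^*+x(\varepsilon t),1\big)\longrightarrow p_\eta(t).
$$

If $\mathcal C(B)$ were $k$-representable, letting $\varepsilon\to0$ in (5) would contradict (E.1). ∎

## Appendix F  Proof of Theorem 2

For a matrix $V$ with $c$ columns, let

$$
\mathcal T(V):=\{V^\top\operatorname{Diag}(y)V:\ y\text{ arbitrary}\}\cap\mathbb S^c_+.
$$

This cone is unchanged when the rows of $V$ are multiplied by nonzero numbers.

**Lemma 3.** *Let $s\ge2$. Suppose that $B+\operatorname{Diag}(x)\succeq0$ and that $x_i>0$ for all indices $i>k$ of $B$. Let the columns of $V$ be a basis of the kernel of $B+\operatorname{Diag}(x)$, which has dimension $c\ge2$. If $\mathcal C(B)$ is $s$-representable, then so is $\mathcal T(V)$. When $B=P$, it suffices that $\mathcal H$ be $s$-representable.*

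*Proof.* At $(x,1)\in\mathcal C(B)$, only the matrix constraint is active. Since $V^\top BV=-V^\top\operatorname{Diag}(x)V$, the map in Lemma 1 is

$$
\Lambda=V^\top\operatorname{Diag}(y-\dot\lambda x)V.
$$

It takes the value $V^\top V\succ0$, so it maps the tangent cone onto $\mathcal T(V)$.

Now let $B=P$. Then $\mathbf 1^\top x=\mathbf 1^\top(P+\operatorname{Diag}(x))\mathbf 1\ge0$. Equality would give $x=(P+\operatorname{Diag}(x))\mathbf 1=0$, and hence $c=1$. We may thus put $\lambda^0=1/\mathbf 1^\top x$ and $w^0=\lambda^0x$.

Apply Lemma 1 to (B.1) at $(w^0,\ q(w^0)-\lambda^0d^2/2)$. The same formula for $\Lambda$ holds, with $\mathbf 1^\top y=0$ and with $\dot\lambda$ free. The vector $y-\dot\lambda x$ still ranges over $\mathbb R^n$, so the conclusion follows as before. ∎

**Lemma 4.** *Let $2\le c<m$, and let $V\in\mathbb R^{m\times c}$ have all minors of order $c$ nonzero. There are $B\succeq0$ with kernel $\mathbb R\mathbf 1$ and a vector $x$ with $x_i>0$ for $i>c$ such that $B+\operatorname{Diag}(x)\succeq0$. The kernel of this matrix has basis $D^{-1}V$ for some nonsingular diagonal matrix $D$.*

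*Proof.* Let $X=\operatorname{Diag}(-\mathbf 1_c,\zeta\mathbf 1_{m-c})$, with $\zeta>0$ so small that $V^\top XV\prec0$. Put $\mathcal W=\ker(V^\top X)$. Then $\mathbb R^m=\operatorname{range}V\oplus\mathcal W$ is an $X$-orthogonal decomposition. By Sylvester's law of inertia, $X$ is positive definite on $\mathcal W$.

If $\mathcal W$ lay in a coordinate hyperplane, a coordinate vector would belong to $\operatorname{range}XV$, and hence to $\operatorname{range}V$. This is impossible, since a nonzero vector in $\operatorname{range}V$ has at most $c-1<m-1$ zero entries. So some $a\in\mathcal W$ has no zero entry.

Define a quadratic form $B_0$ for which the two subspaces are orthogonal. On $\operatorname{range}V$, let it equal $-X$. On $\mathcal W$, let it be positive semidefinite with kernel $\mathbb Ra$. Then $B_0\succeq0$ has kernel $\mathbb Ra$, and $B_0+X\succeq0$ has kernel $\operatorname{range}V$. Take $D=\operatorname{Diag}(a)$, $B=DB_0D$ and $\operatorname{Diag}(x)=DXD$. ∎

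**Proof of Theorem 2.** The upper bound follows from Propositions 3(i) and 4, because $\min\{c(P),n-c(P)\}\le\lfloor n/2\rfloor$.

For the lower bound, let $c=\min\{k,\lceil n/2\rceil\}$. Since $\operatorname{sxdeg}\mathcal H\ge2$, we may assume $c\ge3$. If $V_{ij}=i^{j-1}$ has $m\ge2c-1$ rows, then $V^\top\operatorname{Diag}(y)V$ runs over all Hankel matrices of order $c$. Thus $\operatorname{sxdeg}\mathcal T(V)=c$ by Proposition 1(iii). Apply Lemma 4 with $m=n$, take $P=B$, and use Lemma 3.

For a fixed target and the given $c$, apply Lemma 4 with $m=2c-1$. Replace $(B,x)$ by $(B+\epsilon I_m,\ x-\epsilon\mathbf 1)$ for a small $\epsilon>0$. Now $B\succ0$, and Lemma 3 gives $\operatorname{sxdeg}\mathcal C(B)\ge c$. Proposition 3(ii) and (iii) complete the proof. ∎

## Appendix G  Proof of Theorem 3

Call $M\succeq0$ *$c$-regular* if its kernel has a basis $V$ with $c$ columns such that $y\mapsto V^\top\operatorname{Diag}(y)V$ is onto $\mathbb S^c$. In that case $\mathcal T(V)=\mathbb S^c_+$.

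For $c\ge2$ and $m\ge c(c+1)/2$, a generic $V\in\mathbb R^{m\times c}$ has this surjectivity property and nonzero maximal minors. Lemma 4 therefore supplies $c$-regular matrices of order $m$.

**Lemma 5.** *If $B+\operatorname{Diag}(x)$ is $c$-regular, then for every symmetric $B'$ near $B$ there is $x'$ near $x$ such that $B'+\operatorname{Diag}(x')$ is $c$-regular.*

*Proof.* Complete the kernel basis $V$ to a basis $[V,W]$. For $M=B'+\operatorname{Diag}(x')$ near the given matrix, we have $W^\top MW\succ0$. The Schur complement

$$
V^\top MV-V^\top MW(W^\top MW)^{-1}W^\top MV
$$

vanishes at $(B,x)$. Its derivative in $x'$ there is the surjective map $y\mapsto V^\top\operatorname{Diag}(y)V$. The implicit function theorem gives $x'$, continuous in $B'$, for which it vanishes. Then $M\succeq0$ has kernel basis $V-W(W^\top MW)^{-1}W^\top MV$. This basis is close to $V$, so surjectivity persists. ∎

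Let the columns of $Z$ be an orthonormal basis of $\mathbf 1^\perp$. Then

$$
P=Z(Z^\top\hat CZ)^{-1}Z^\top,\qquad NZ^\top\hat CZ\sim W_{n-1}(N-1,\ Z^\top CZ),
$$

where $W_p(\nu,\Sigma)$ denotes the Wishart law.

**Proof of (i).** The matrix $P$ has a density on the space $\{P\in\mathbb S^n:P\mathbf 1=0\}$. This density is positive at every positive semidefinite matrix of rank $n-1$. The off-diagonal entries are linear coordinates on the space.

We use the dimension count behind Ledermann's bound in factor analysis [15]. Symmetric matrices of order $l$ with kernel dimension at least $c$ form a variety of dimension $\binom{l+1}2-\binom{c+1}2$. If $c>c_n$ and $l\le n$, this is less than $\binom l2$. Their off-diagonal parts then form a null set. Hence $c(P)\le c_n$ almost surely, and Propositions 3(i) and 4 give the upper bound.

For the lower bound, we may assume $c=\min\{k,c_n\}\ge3$. Apply Lemma 4 to a generic $V\in\mathbb R^{n\times c}$. By Lemmas 5 and 3, every $P$ sufficiently near the resulting $B$ has $\operatorname{sxdeg}\mathcal H\ge c$. This event has positive probability.

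**Proof of (ii).** Put $m=c(c+1)/2$. Let $\mathcal O$ be the set of off-diagonal parts of $c$-regular matrices of order $m$. It is nonempty and invariant under positive scaling, and it is open by Lemma 5.

Call an $m$-element set $I\subsetneq[n]$ *good* if the off-diagonal part of $P_{II}$ lies in $\mathcal O$. By Lemma 3 and Proposition 3(ii), a good set gives $\operatorname{sxdeg}\mathcal K_\tau\ge c$ for all $r>0$ and all $0<\tau<\bar q_I$.

*Step 1: a fixed number of disjoint good sets suffices.* Put $\Delta_{ij}=\hat C_{ii}+\hat C_{jj}-2\hat C_{ij}\ge0$. Every portfolio satisfies

$$
q(w)=\frac14\sum_{i,j}w_iw_j\Delta_{ij}.
$$

Equally weighted pairs show that $\Delta_{ij}\le8\bar q$.

Fix an integer $J_0\ge4/(1-\theta)$, and suppose that there are $J_0$ disjoint good sets. One of them, say $I$, has total weight at most $1/J_0$ in the long-only maximizer of $q$. Deleting those weights and renormalizing gives

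$$
\bar q_I\ge(1-4/J_0)\bar q\ge\theta\bar q.
$$

It remains to show that $J_0$ disjoint good sets exist with probability tending to one.

*Step 2: deterministic candidates.* Scale $C$ so that $I_n\preceq C^{-1}\preceq\kappa I_n$, with $\kappa$ independent of $n$. Put $P^*=Z(Z^\top CZ)^{-1}Z^\top$. Its diagonal entries lie in $[1/2,\kappa]$, and the average of its squared off-diagonal entries is at most $\kappa^2/n$.

Fix $J$, and draw $2J$ disjoint $m$-element sets uniformly at random. The sum of the squared off-diagonal entries within these sets has mean at most $2Jm^2\kappa^2/n$. The corresponding sum over their union has mean at most $(2Jm)^2\kappa^2/n$. By Markov's inequality, some draw has both sums at most three times these bounds.

From that draw, keep the $J$ sets with the smallest internal sums, and let $U$ be their union. Within each retained set, $(P^*_{ij})^2\le6m^2\kappa^2/n$ for $i\ne j$. All off-diagonal entries of $P^*_{UU}$ tend to zero.

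*Step 3: sampling fluctuations.* We use the following fact [9, Theorem 3.2.11]. If $A\sim W_l(\nu,\Sigma)$ is nonsingular and $T\in\mathbb R^{p\times l}$ has rank $p$, then

$$
(TA^{-1}T^\top)^{-1}\sim W_p\big(\nu-l+p,\ (T\Sigma^{-1}T^\top)^{-1}\big).
$$

Take for $T$ the $p=Jm$ rows of $Z$ indexed by $U$. They are independent when $p<n$. With $\nu'=N-n+p$ and $R=(P^*_{UU})^{1/2}$, we obtain

$$
\frac{\nu'^{3/2}}NP_{UU}=\sqrt{\nu'}\,P^*_{UU}+R\Big[\sqrt{\nu'}\,(\nu'W^{-1}-I_p)\Big]R,\qquad W\sim W_p(\nu',I_p).
$$

By the central limit theorem and the delta method, the bracketed matrix converges in law. The entries above the diagonal of its limit are independent standard normal variables.

Every subsequence has a further subsequence along which $R$ converges to a diagonal matrix and the within-set off-diagonal entries of $\sqrt{\nu'}P^*_{UU}$ converge. Along it, the within-set entries above the diagonal on the left converge jointly to independent normal variables. Their variances lie in $[1/4,\kappa^2]$, and their means are at most $m\kappa\sqrt{6\gamma}$ in absolute value.

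These bounds do not involve $J$. So each of the $J$ independent limiting blocks belongs to $\mathcal O$ with probability at least some $p_0>0$ that does not depend on $J$. Since $\mathcal O$ is open and invariant under positive scaling, the portmanteau theorem gives

$$
\liminf_{n\to\infty}\Pr(\text{there are }J_0\text{ disjoint good sets})\ge\Pr\big(\operatorname{Bin}(J,p_0)\ge J_0\big).
$$

Letting $J\to\infty$ completes the proof. ∎
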